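# Variable Length Markov Chains with Omitted Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* An omitted covariate can make the memory of a binary variable length Markov chain appear infinite. We show when the true context tree can still be recovered. We study finite beta-context models whose intercepts are hidden stationary processes, arbitrarily dependent across times and contexts. The observed covariates are independent of the intercepts, and each context either has a constant transition probability or responds to the latest observed covariate. One scalar covariate then identifies the minimal tree, the lags and the average transition functions, provided its support given its own past has an accumulation point. A bounded i.i.d. covariate identifies all such models if and only if it takes infinitely many values. We give a strongly consistent estimator with no bound on the depth, assuming ergodicity, a logarithmic moment, and polynomial mixing of either the covariates or the intercepts. For a given tree, bounded intercepts and i.i.d. covariates with a positive continuous density, the rate $n^{-1/2+\kappa}$ is attainable for every $\kappa>0$, while $n^{-1/2}$ in general is not. For jointly Gaussian covariates with summable covariances, one coordinate with positive spectral density identifies the tree for generic coefficients, without any independence assumption.

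## 1. Introduction

A variable length Markov chain draws its next symbol using only a portion of the past, the context, whose length depends on that past. The contexts form a tree, which in applications is read as a description of what the system remembers. Rissanen (1983) introduced these chains with an algorithm for finding the tree. Consistency results were later obtained by Bühlmann and Wyner (1999) and Csiszár and Talata (2006), among others.

Zambom, Kim and Garcia (2019) observed that this reading is unsafe when the transitions respond to covariates that the model ignores. Their *beta-context* model attaches to each context a logistic regression on lagged covariates. It presupposes that every relevant covariate has been recorded, and one omission brings the difficulty back. For instance, take a model with no state dependence and add to its logit a hidden two-state Markov chain with positive autocorrelation. Every past symbol is now informative about the next, so the observed process has no finite context. Estimating the memory of the observed process, however accurately, does not recover the tree.

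Separating the two sources of memory is the problem of true and spurious state dependence (Heckman, 1981), which has been studied mostly for panel data. One approach restricts the unobserved effects to be constant in time (Honoré and Kyriazidou, 2000) or Markov (Hu and Shum, 2012). Another describes identified sets (Torgovitsky, 2019; Khan, Ponomareva and Tamer, 2023). The closest results allow general serial dependence. They use regressors with large support (Honoré and Lewbel, 2002; Heckman and Navarro, 2007), or exclusion restrictions together with rank similarity (Han, 2021). We know of no earlier result that recovers an unknown context tree from one trajectory when the hidden effects vary freely with both time and context.

We show that the observed covariates protect the tree against the omitted ones. The basic assumptions are that the two groups are independent, and that every context affected by covariates responds to the latest observed one. Theorem 1 then gives identification from a single continuous covariate, however weak its effect or narrow its range. Theorem 2 gives strong consistency for ergodic models under mild moment and mixing conditions, with no model for the omitted variables. Theorems 3 and 5 measure the cost of the omission. For a given tree, bounded omitted effects and an i.i.d. scalar covariate, the worst case is as follows.

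| Law of the observed covariate | Estimation of the transition functions |
|---|---|
| finite support | impossible |
| bounded support, density bounded below on an interval | polynomial rate, with exponent below $1/2$ |
| positive continuous density | $n^{-1/2+\kappa}$ for every $\kappa>0$, but not $n^{-1/2}$ |

Theorem 4 removes the independence assumption for identification of the tree, in generic models with short-memory Gaussian covariates.

The underlying idea is that extreme covariate values force the chain through any prescribed context, and a forced context says nothing about the hidden process. This is identification at infinity (Chamberlain, 1986; Heckman and Navarro, 2007). We reach infinity from a bounded support through the analyticity of mixed logit probabilities, a property used by Fox et al. (2012). Parameters identified at infinity typically have slow, tail-dependent rates (Andrews and Schafgans, 1998; Khan and Tamer, 2010); for extrapolation across a fixed gap, see arXiv:2612.45279. Our nearly parametric rate comes from a version of Richardson extrapolation that works when the coefficients are unknown.

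Section 2 presents the model, the estimator and the positive results. Section 3 gives examples and lower bounds. All proofs are in the Supplementary Material.

## 2. The Beta-Context Model with Omitted Covariates

Let $\sigma(z)=1/(1+e^{-z})$. Strings are written with the most recent symbol first. A *tree* $\tau$ is a finite set of binary strings, called contexts, such that every infinite past begins with exactly one of them. Contexts $w0$ and $w1$ are *siblings*.

Each context $u$ has a lag $h_u\le |u|$ and coefficients $\beta^u=(\beta^u_1,\dots,\beta^u_{h_u})\in(\mathbb R^d)^{h_u}$, the last of which is nonzero. For $z=(z_1,z_2,\dots)$ put $\beta^u\cdot z=\sum_{j\le h_u}\beta^u_j\cdot z_j$. The observed covariates are $X_t\in\mathbb R^d$, and $Z_t=(X_{t-1},X_{t-2},\dots)$. A letter without a time index denotes the whole process.

### 2.1 Identification

**Definition 1.** A stationary process $(X_t,A_t,Y_t)_{t\in\mathbb Z}$, with $A_t=(A^u_t)_{u\in\tau}\in\mathbb R^\tau$ and $Y_t\in\{0,1\}$, is a *beta-context model with hidden intercepts* if

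$$P(Y_t=1\mid Y_{<t},X,A)=\sigma(A_t^u+\beta^u\cdot Z_t),\tag{2.1}$$

where $u$ is the context of $(Y_{t-1},Y_{t-2},\dots)$. Only $(X,Y)$ is observed.

Suppose that $Y$ follows the model of Zambom, Kim and Garcia with exogenous covariates $(X,W)$, and that $W$ is omitted. Then (2.1) holds with

$$A^u_t=\alpha^u+\sum_{j\le h_u}\gamma^u_j\cdot W_{t-j}.\tag{2.2}$$

Definition 1 also allows nonlinear effects of infinitely many omitted variables and lags.

**Definition 2.** The *structural kernel* of a context $u$ is $p^u(z)=E\,\sigma(A_0^u+\beta^u\cdot z)$.

This is the probability of a 1 when the past is set to $u$ from outside the system. If nothing is omitted, it is the usual transition probability.

Call a law on $\mathbb R^d$ *determining* if the only real-analytic function on $\mathbb R^d$ that vanishes almost everywhere under it is zero. A nonzero absolutely continuous component suffices. For $d=1$ it suffices that the support have a finite accumulation point. We use the following conditions.

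**C1:** $X$ and $A$ are independent.

**C2:** Each context is either *driven*, meaning $h_u\ge1$ and $\beta_1^u\ne0$, or *inert*, meaning $h_u=0$ and $A^u_t$ is a nonrandom constant.

**C3:** If $w0,w1\in\tau$ both have lag at most $|w|$, then $p^{w0}\ne p^{w1}$.

**C4:** The conditional law of $X_0$ given $X_{<0}$ is almost surely determining.

Condition C3 says that the tree is minimal. In the model (2.2), conditions C2 and C3 hold for Lebesgue-almost every coefficient vector, because $p^u(0)$ is strictly increasing in $\alpha^u$.

The conditional probability of a string turns out to have the following form.

**Definition 3.** Let $J\subseteq\{1,\dots,k\}$. A *triangular mixture* is a function of $x\in(\mathbb R^d)^k$ given by

$$f(x)=\int\prod_{j\in J}\sigma(a_j+L_j\cdot x)\,dQ(a).$$

Here $Q$ is a finite nonzero positive measure on $\mathbb R^J$, and the last nonzero block of $L_j\in(\mathbb R^d)^k$ is its $j$th. Put $e_j=L_j/|L_j|$. If $k\in J$, the *final margin* is $g(x)=\int\sigma(a_k+L_k\cdot x)\,dQ(a)$.

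**Lemma 1.** The function $f$ determines $J$, the directions $e_j$, the total mass of $Q$ and, if $k\in J$, the final margin.

**Theorem 1.** Suppose that two models satisfy C1–C4 and give the same law to $(X,Y)$. Then they have the same tree, the same lags and the same structural kernels. Their driven contexts have the same directions $\beta^u/|\beta^u|$.

Thus, for almost every beta-context model with any number of covariates, one covariate that is independent of the others and satisfies C4 determines the tree and all the lags.

The length of $\beta^u$ cannot be identified. The logistic law is self-decomposable: for $c>1$, a logistic variable multiplied by $c$ is distributed as a logistic variable plus independent noise. Multiplying $(A^u,\beta^u)$ by $c$ and adding i.i.d. copies of this noise to $A^u$ therefore leaves the observed law unchanged.

### 2.2 The Imputation Algorithm

Given $(X_t,Y_t)_{t=1}^n$, the algorithm looks for imputed intercepts that explain the responses and appear independent of the covariates.

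**Step 1.** Fix a list of all *candidates* $(\tau,h,B)$, where $\tau$ is a tree, $h$ assigns lags $h_u\le|u|$, and $B$ is a positive integer.

**Step 2.** For a candidate, consider coefficients $\beta$ and imputed values $a_1,\dots,a_n\in\mathbb R^\tau$. Put $p_a^u(z)=n^{-1}\sum_t\sigma(a_t^u+\beta^u\cdot z)$. Call $(\beta,a)$ *admissible* if:

a) for $h_u\ge1$, we have $|\beta^u|\le B$ and $|\beta^u_1|,|\beta^u_{h_u}|\ge 1/B$, while for $h_u=0$ the value $a_t^u$ does not depend on $t$;

b) $n^{-1}\sum_t\log(1+|a_t^u|)\le B$ for every $u$;

c) $\max_{|z|\le B}|p_a^{w0}(z)-p_a^{w1}(z)|\ge1/B$ for all siblings whose lags are both at most $|w|$.

**Step 3.** Extend $(X_t,a_t,Y_t)_{t=1}^n$ periodically and shift it by a uniform random amount. This gives a stationary law $\Gamma$ for a process $(X,A,Y)$. Take three lists of monomials:

- $(\phi_i)$ lists all monomials in the variables $\sigma(X_{s,l})$, $s\in\mathbb Z$, $l\le d$;
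- $(\psi_i)$ lists all monomials in the variables $\sigma(A_s^u)$, $s\in\mathbb Z$, $u\in\tau$;
- $(\chi_i)$ lists all monomials in both kinds of variables and $Y_s$, $s<0$.

Each list includes the constant 1, and its $i$th member involves only times $|s|\le i$. With $u$ the context of $(Y_{-1},Y_{-2},\dots)$, define

$$\Delta(\Gamma,\beta)=\sum_{i,j}2^{-i-j}\big|\mathrm{Cov}_\Gamma(\phi_i,\psi_j)\big|+\sum_i2^{-i}\Big|E_\Gamma\big[\chi_i\{Y_0-\sigma(A_0^u+\beta^u\cdot Z_0)\}\big]\Big|.$$

*Accept* the candidate if some admissible pair has $\Delta\le1/\log n$.

**Step 4.** Take the first accepted candidate among the first $n$, together with a pair $(\hat\beta,\hat a)$ that minimizes $\Delta$ over its compact admissible set. Return $\hat\tau_n$, $\hat h_n$, $\hat\beta$ and $\hat p^u=p^u_{\hat a}$. If no candidate is accepted, return the root.

Choosing the first acceptable member of a list of closed hypotheses is a device of Cover (1973) and Dembo and Peres (1994). The minimization is finite-dimensional but not convex, and we make no claim of computational efficiency.

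### 2.3 Consistency of the Imputation Algorithm

One more condition is needed. Its constants need not be known.

**C5:** $(X,A,Y)$ is ergodic, and $E\log(1+|A_0^u|)<\infty$ for all $u$. At least one of $X$ and $A$ has strong mixing coefficients $O(m^{-\varrho})$ at lag $m$, for some $\varrho>0$.

**Theorem 2.** Under C1–C5, with probability one:

a) $\hat\tau_n=\tau$ and $\hat h_n=h$ for all large $n$;

b) $\hat\beta^u/|\hat\beta^u|\to\beta^u/|\beta^u|$ for every driven context;

c) $\hat p^u\to p^u$ uniformly on compact sets for every context.

### 2.4 Rates of Convergence

Waiting for the covariates to force a context is very slow. Gaussian covariates reach only size $O(\sqrt{\log n})$, at which forcing still fails with probability at least $\exp(-C\sqrt{\log n})$. The next lemma shows that moderate covariate values already contain the required information.

Fix $d$, $k$ and $J\ni k$. For $B,M\ge1$, let $\mathcal K(B,M)$ be the class of triangular mixtures such that:

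- $|L_j|\le B$, and the $j$th block of $L_j$ has norm at least $1/B$;
- $Q$ has mass in $[1/B,1]$, satisfies $\int|a|\,dQ\le B$, and is supported in $[-M,M]^J$.

**Lemma 2.** For every $\kappa\in(0,1)$ there is $C=C(B,\kappa,k,d)$ such that, for all $M\ge1$ and $f,\tilde f\in\mathcal K(B,M)$,

$$|e_k-\tilde e_k|+\sup_{|x|\le B}|g(x)-\tilde g(x)|\le CM\Big(\sup_{|x|\le CM}|f(x)-\tilde f(x)|\Big)^{1-\kappa}.$$

In the rest of this subsection $(\tau,h)$ is given, and the $X_t$ are i.i.d. with density $q$. The intercepts form a deterministic sequence, so neither stationarity nor mixing is required. The symbols $Y_t$, $t\le0$, are fixed, and (2.1) holds for $t\ge1$. We assume C2, with $|\beta^u|\le B$ and $|\beta_1^u|\ge1/B$ for driven contexts.

Call the intercepts *bounded* if $|A_t^u|\le B$ for all $t$ and $u$. Call them *sub-Gaussian* if $n^{-1}\sum_{t=1}^n\exp\{(A_t^u/B)^2\}\le B$ for all $u$. The target is now

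$$p_n^u(z)=n^{-1}\sum_{t=1}^n\sigma(A_t^u+\beta^u\cdot z).$$

The *error* of an estimator is the largest of its errors for $p_n^u(z)$, over $u\in\tau$ and $|z|\le B$, and for the directions $\beta^u/|\beta^u|$ of the driven contexts. Estimators may depend on $B$ and on the assumed lower bound for $q$.

**Theorem 3.** In this setting the following bounds hold with probability tending to one, uniformly in the coefficients and intercepts.

a) Suppose that either the intercepts are bounded and $q$ is bounded away from zero on compact sets, or they are sub-Gaussian and $q(x)\ge e^{-B(1+|x|)}$. Then for every $\kappa>0$ some estimator has error at most $n^{-1/2+\kappa}$.

b) Suppose that either the intercepts are bounded and $q$ is bounded away from zero on some cube, or they are sub-Gaussian and $q(x)\ge e^{-B(1+|x|^2)}$. Then for some $\theta>0$ some estimator has error at most $n^{-\theta}$.

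In the first case of a), the tails of $q$ may be arbitrarily thin and the exponent does not depend on the tree.

### 2.5 Correlated Gaussian Covariates

We now let the omitted covariates be correlated with past, present and future values of the observed one. Let $(X,W)$ be a stationary Gaussian process of finite dimension with absolutely summable autocovariances. Assume that $X$ is scalar and has an everywhere positive spectral density. Let $Y$ follow (2.1)–(2.2).

By Wiener's lemma, the regression of $W_t$ on the whole of $X$ has summable coefficients. The logit in context $u$ can therefore be written as

$$\bar A_t^u+\ell_t^u(X),\qquad \ell_t^u(x)=\sum_{j\in\mathbb Z}\lambda_j^ux_{t-j},\qquad\sum_j|\lambda^u_j|<\infty,$$

where $\bar A$ is stationary, Gaussian, independent of $X$, and has absolutely summable autocovariances. Put $\bar p^u(X)=E[\sigma(\bar A_0^u+\ell_0^u(X))\mid X]$. Call the model *regular* if the following hold.

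**G1:** The linear forms $\ell_{t_1}^{u_1},\dots,\ell_{t_m}^{u_m}$ are linearly independent whenever $t_1<\dots<t_m$ and all $h_{u_i}\ge1$.

**G2:** No two siblings have almost surely equal $\bar p^u(X)$.

**Theorem 4.**

a) For every such law of $(X,W)$ and every $(\tau,h)$, Lebesgue-almost every $(\alpha,\beta,\gamma)$ gives a regular model.

b) Two regular models with the same law of $(X,Y)$ have the same tree. Their omitted covariates may have different laws and dimensions.

## 3. Examples

In Models 1 and 2 of Zambom, Kim and Garcia, every context with a covariate effect has a nonzero first coefficient. Add to the logits of those contexts any stationary processes that are jointly independent of $X$. Conditions C1–C4 still hold, so the trees and lags remain identified. This is so even if the Gaussian covariate is replaced by an i.i.d. one that is uniform on an arbitrarily short interval.

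The next pair of models shows the limits of the theory. Let $d=1$, and let all lags and all coefficients $\beta_1^u$ equal 1. Take a finitely supported signed measure $\nu$ with $\nu(\mathbb R)=1$, and $\epsilon>0$ with $\epsilon\|\nu\|\le1/2$, where $\|\nu\|=|\nu|(\mathbb R)$. Put

$$\rho=\epsilon|\nu|+(1-\epsilon\|\nu\|)\delta_0.$$

Cut time into consecutive pairs, choosing the parity by a fair coin. For each pair, independently of the other pairs and of $X$, draw $(G,S,S')$ with

$$P(G\in da,\ S'=s)=\tfrac12(\rho+s\epsilon\nu)(da),\qquad s=\pm1,$$

and with $S$ a fair sign independent of $(G,S')$.

**Model I.** The tree is $\{0,1\}$. Both intercepts equal $G$ at the first time of a pair and $S$ at the second.

**Model II.** The tree is $\{0,10,11\}$. The intercepts are as in Model I, except that $A^{11}$ equals $S'$ at the second time.

In Model I past symbols have no effect. In Model II, $p^{10}$ equals the kernel of Model I, while

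$$p^{11}(z)-p^{10}(z)=\tfrac{\epsilon}{4}D(z),\qquad D(z)=\sigma(z+1)-\sigma(z-1).$$

For i.i.d. $X$, both models satisfy C1–C3 and C5. They are ergodic because the first symbol of each pair ignores the past, which makes them functions of i.i.d. blocks with a uniform random phase.

**Theorem 5.** Let the $X_t$ be i.i.d. with law $\mu$.

a) If $\mu$ has finite support, then $\nu$ and $\epsilon$ can be chosen so that $(X,Y)$ has the same law in both models.

b) For every $\mu$ there are $\nu_n,\epsilon_n$, with intercepts bounded by 1 and $\sqrt n\,\epsilon_n\to\infty$, such that the total variation distance between the two laws of $(X_t,Y_t)_{t=1}^n$ tends to zero.

c) If $\mu$ has bounded support, then b) holds with $\epsilon_n\ge n^{-\theta}$ for some $\theta<1/2$ and all large $n$. The same is true for standard normal $\mu$ if the bound on the intercepts is replaced by $E\exp\{(A_0^u)^2/2\}\le2$.

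Part a) and Theorem 1 give the dichotomy for bounded i.i.d. covariates stated in the abstract.

For the rates, view both models on the tree $\{0,10,11\}$ and condition on $A$. With probability tending to one, the intercepts satisfy the corresponding bound of Subsection 2.4 with $B=3$. Moreover $p_n^u(0)-p^u(0)=O_P(n^{-1/2})$. Hence, on this tree, no estimator in Theorem 3a) has error uniformly $O_P(n^{-1/2})$. For bounded or Gaussian covariates, the exponent in Theorem 3b) must stay away from $1/2$.

## References

Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. *Rev. Econ. Stud.* 65, 497–517.

Bühlmann, P. and Wyner, A. J. (1999). Variable length Markov chains. *Ann. Statist.* 27, 480–513.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32, 189–218.

Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.* 1, 862–871.

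Csiszár, I. and Talata, Z. (2006). Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inform. Theory* 52, 1007–1016.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22, 106–117.

*Extrapolation beyond overlap: Minimax risk and model sensitivity.* Preprint, arXiv:2612.45279.

Fokianos, K. and Truquet, L. (2019). On categorical time series models with covariates. *Stochastic Process. Appl.* 129, 3446–3462.

Fox, J. T., Kim, K., Ryan, S. P. and Bajari, P. (2012). The random coefficients logit model is identified. *J. Econometrics* 166, 204–212.

Han, S. (2021). Identification in nonparametric models for dynamic treatment effects. *J. Econometrics* 225. arXiv:1805.09397.

Heckman, J. J. (1981). Heterogeneity and state dependence. In *Studies in Labor Markets*. University of Chicago Press.

Heckman, J. J. and Navarro, S. (2007). Dynamic discrete choice and dynamic treatment effects. *J. Econometrics* 136, 341–396.

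Honoré, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* 68, 839–874.

Honoré, B. E. and Lewbel, A. (2002). Semiparametric binary choice panel data models without strictly exogeneous regressors. *Econometrica* 70, 2053–2063.

Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics* 171, 32–44.

Khan, S., Ponomareva, M. and Tamer, E. (2023). Identification of dynamic binary response models. *J. Econometrics* 237.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Rissanen, J. (1983). A universal data compression system. *IEEE Trans. Inform. Theory* 29, 656–664.

Torgovitsky, A. (2019). Nonparametric inference on state dependence in unemployment. *Econometrica* 87, 1475–1505.

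Zambom, A. Z., Kim, S. and Garcia, N. L. (2019). Variable length Markov chain with exogenous covariates. arXiv:1912.13063.

# Supplementary Material

## S1. Proofs of Lemma 1 and Theorems 1 and 2

We first record a standard forgetting property; compare Fokianos and Truquet (2019). Let $r\ge1$ bound the depth of $\tau$. Given $(X,A)$, the blocks $(Y_t,\dots,Y_{t-r+1})$ form an inhomogeneous Markov chain. Its transition matrix from time $t-r$ to time $t$ has smallest entry $\delta_t>0$, so it contracts total variation by the factor $1-\delta_t$. Since $(\delta_t)$ is stationary, Poincaré recurrence gives $\sum_{i\ge1}\delta_{-ir}=\infty$ almost surely. Hence, for an event $\mathcal E$ determined by finitely many $Y_s$ with $s\le0$,

$$P(\mathcal E\mid X,A)=\lim_{N\to\infty}\Phi_N(X,A)\quad\text{a.s.},\tag{S1.1}$$

where $\Phi_N$ is the probability of $\mathcal E$ for the chain started from zeros at time $-N$.

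We also use that $\sigma$ is holomorphic and bounded by 1 on $|\mathrm{Im}\,z|<\pi/2$. Triangular mixtures therefore extend to bounded holomorphic functions on a tube around $\mathbb R^{dk}$.

**Proof of Lemma 1**

The $L_j$ are linearly independent, so the cone $K=\{x:L_j\cdot x>0\text{ for all }j\in J\}$ is nonempty. For $x\in K$, the value $f(sx)$ tends to the mass of $Q$ as $s\to\infty$. If $L_j\cdot x\le0$ for some $j$, then $f(sx)\le\int\sigma(a_j)\,dQ$ for all $s>0$, which is strictly smaller. Thus the mass equals $\sup f$, and $f$ determines $K$.

The extreme rays of the dual cone of $K$ are spanned by the $e_j$. The position of the last nonzero block of a ray gives its index. This determines $J$ and each $e_j$.

Finally, choose $v$ with $e_k\cdot v=0$ and $e_j\cdot v>0$ for $j\in J\setminus\{k\}$. Then $g(x)=\lim_{s\to\infty}f(x+sv)$. ∎

**Proof of Theorem 1**

Let $\mathcal P=(X_{<0},Y_{\le0})$. By (S1.1), the law of $Y_{\le0}$ given $(X,A)$ does not involve $X_{\ge0}$. Together with C1, this shows that $A$ and $X_{\ge0}$ are independent given $\mathcal P$. It also shows that $X_{\ge0}$ has the same law given $\mathcal P$ as given $X_{<0}$.

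Fix a value of $\mathcal P$ and future symbols $y=(y_1,\dots,y_k)$. Let $u_j$ be the context used at step $j$, and put $s_j=2y_j-1$. Write $x=(x_1,\dots,x_k)$ for $(X_0,\dots,X_{k-1})$. The conditional probability of $y$ given $\mathcal P$ and $x$ is

$$F_y(x)=E\Big[\prod_{j=1}^k\sigma\big(s_j\{A_j^{u_j}+\beta^{u_j}\cdot(x_j,\dots,x_1,X_{-1},\dots)\}\big)\ \Big|\ \mathcal P\Big].$$

By C2 this is a triangular mixture. The set $J$ consists of the driven steps, and the inert steps contribute a constant factor to $Q$.

Mark the second model with tildes. For almost every $\mathcal P$ and all $y$, the analytic function $F_y-\tilde F_y$ vanishes almost everywhere under the conditional law of $x$. By C4, for almost every $(x_1,\dots,x_{k-1})$ it vanishes for all $x_k$. Fixing $x_k$ and repeating the argument for $x_{k-1},\dots,x_1$ gives $F_y\equiv\tilde F_y$.

Let $u\in\tau$ and $\tilde u\in\tilde\tau$ be *comparable*, meaning that one begins with the other. Choose $k\ge2$ and $y$ so that $y_k=1$ and $(y_{k-1},\dots,y_1)$ begins with both. By Lemma 1, the two contexts are both driven or both inert.

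If they are inert, then $p^u=F_y/F_{(y_1,\dots,y_{k-1})}=\tilde p^{\tilde u}$. If they are driven, the final margin divided by the mass is

$$E\big[\sigma(A_k^u+\beta^u\cdot(x_k,\dots,x_1))\mid\mathcal P\big].$$

By Lemma 1 this is the same in both models. Averaging over $\mathcal P$ gives $p^u=\tilde p^{\tilde u}$ again.

The kernel $p^u$ is a strictly increasing function of $\beta^u\cdot z$, so it determines $h_u$ and the direction of $\beta^u$.

Suppose that some context of $\tilde\tau$ strictly extends a context $u\in\tau$. A longest such context has its sibling in $\tilde\tau$. Call the two $w0$ and $w1$. Both have kernel $p^u$ and lag $h_u\le|u|\le|w|$, contrary to C3. By symmetry $\tau=\tilde\tau$. ∎

**Proof of Theorem 2**

*A true candidate is eventually accepted.* By C2, C3 and the ergodic theorem, there is $B$ such that the true $\beta$ and $a_t=A_t$ are admissible for $(\tau,h,B)$ for all large $n$.

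Let $\Delta_n$ be their discrepancy, computed with averages over $t=1,\dots,n$ along the actual two-sided process instead of the periodic extension. The $i$th monomials involve only times within distance $i$, so this changes $\Delta$ by $O(1/n)$. Denote these averages by bars.

Suppose that $X$ is the mixing process, the other case being symmetric, and take $\varrho<1$. Put $\phi_i^\circ=\phi_i-E\phi_i$. The empirical covariance is

$$\overline{\phi_i^\circ\psi_j}-\overline{\phi_i^\circ}\;\overline{\psi_j}.$$

Condition on $A$ and use C1 and the covariance inequality for strongly mixing sequences. Both $\overline{\phi_i^\circ\psi_j}$ and $\overline{\phi_i^\circ}$ then have second moment at most $C(i+n^{1-\varrho})/n$.

By (2.1), each term in the second sum defining $\Delta$ is an average of bounded martingale differences given $(X,A)$. Its second moment is at most $1/n$. Hence $E\Delta_n\le Cn^{-\varrho/2}$.

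Take $n_l=l^b$ with an integer $b\ge8/\varrho$. Markov's inequality and the Borel–Cantelli lemma give $\Delta_{n_l}\le n_l^{-\varrho/4}$ eventually. For $n_l\le n\le n_{l+1}$, boundedness gives $|\Delta_n-\Delta_{n_l}|\le C/l$. Thus $\Delta_n=o(1/\log n)$ almost surely, and the candidate is eventually accepted.

*Every candidate accepted infinitely often is correct.* Work on the almost sure event that the empirical laws of $(X,Y)$ converge weakly to the true law. Suppose that $(\tau',h',B')$ is accepted along a subsequence, with laws $\Gamma_n$ and coefficients $\beta_n$.

Part b) of Step 2 makes the $\Gamma_n$ tight. Along a further subsequence, $\Gamma_n\to\Gamma'$ and $\beta_n\to\beta'$. The law $\Gamma'$ is stationary and has the true $(X,Y)$ marginal. By continuity, $\Delta(\Gamma',\beta')=0$.

By the Stone–Weierstrass theorem, the first sum in $\Delta$ now gives C1 under $\Gamma'$, and the second gives (2.1). The fitted kernels are uniformly Lipschitz and converge pointwise, hence uniformly on compact sets, to the kernels of $\Gamma'$. Parts a) and c) of Step 2 then give C2 and C3, with lags $h'$. Condition C4 concerns only $X$. By Theorem 1, $(\tau',h')=(\tau,h)$, and the limiting kernels and directions are the true ones.

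By the first part, the algorithm eventually selects from a fixed finite set of candidates. The second part therefore gives a). It also shows that every subsequence has a further subsequence along which b) and c) hold, which proves them. ∎

## S2. Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2**

Let $\varepsilon$ be the supremum on the right side. If $\varepsilon=0$, use analyticity and Lemma 1. Assume therefore that $\varepsilon>0$.

*Reduction.* Let $\eta_0>0$ be a small constant, to be fixed by the requirements below. Without the support restriction, the set of allowed $(L,Q)$ is compact for weak convergence of $Q$. Each $f(x)$ is continuous on this set. By Lemma 1 there are therefore $R_0$ and $\varepsilon_0\in(0,\eta_0)$, independent of $M$, such that

$$\sup_{|x|\le R_0}|f-\tilde f|\le\varepsilon_0\quad\Longrightarrow\quad\max_j|e_j-\tilde e_j|\le\eta_0 .$$

Taking the final constant large, we may assume both of these inequalities and $\varepsilon\le\varepsilon_0$. The intermediate constants below depend on neither $\eta_0$ nor $M$. Put

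$$\eta=|e_k-\tilde e_k|,\qquad\zeta=\max(\eta,\varepsilon),\qquad m=\lceil6\log(1/\zeta)\rceil,\qquad\delta=\frac{6k\pi^2}{\kappa m}.$$

*Extrapolation.* Choose $v_j$, $j\in J$, with $L_i\cdot v_j=\mathbf 1\{i=j\}$ and $|v_j|\le C$. Let $\mathsf S_w$ translate the argument of a function by $w$. Define

$$T=\prod_{j\in J\setminus\{k\}}\ \prod_{i=1}^m\frac{\mathsf S_{\delta v_j}-e^{-i\delta}}{1-e^{-i\delta}},$$

and define $\tilde T$ in the same way from $\tilde L$.

The operator $T$ is a linear combination of translations whose coefficients sum to one. The translations are orthogonal to $e_k$. Their lengths are at most a constant $R_1$, because $m\delta$ is constant.

Since $\int_0^\infty\log\coth(s/2)\,ds=\pi^2/4$, the absolute values of the coefficients of one inner product sum to at most

$$\prod_{i=1}^m\coth(i\delta/2)\le e^{\pi^2/(4\delta)}=e^{\kappa m/(24k)}.$$

For $T$ and $\tilde T$ the corresponding sums are thus at most $H:=2\zeta^{-\kappa/4}$.

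For $z\ge1$ expand $\sigma(z)=\sum_{l\ge0}(-1)^le^{-lz}$. The $j$th inner product acts only on the factor $\sigma(a_j+L_j\cdot x)$. It keeps the term $l=0$ and annihilates the terms $1\le l\le m$. It multiplies each other term by a number of modulus at most $e^{\kappa m/(24k)}$. The result differs from 1 by at most $e^{-m/2}\le\zeta^3$. Hence

$$|Tf-g|\le C\zeta^3\quad\text{on }\ \Omega=\{x:L_j\cdot x\ge M+1,\ j\in J\setminus\{k\}\}.\tag{S2.1}$$

The same bound holds for $\tilde T\tilde f-\tilde g$ on the corresponding set $\tilde\Omega$.

*Comparison.* Let $v=\sum_{j\in J\setminus\{k\}}v_j$. For $j\ne k$ we have $L_j\cdot v=1$ and, if $\eta_0$ is small, $\tilde L_j\cdot v\ge1/(2B^2)$. So some multiple $x^\circ$ of $v$, with $|x^\circ|\le CM$, is the center of a ball of radius $B+R_1$ contained in $\Omega\cap\tilde\Omega$. Note that $e_k\cdot x^\circ=0$.

Translations commute, so

$$\tilde Tg-T\tilde g=\tilde T(g-Tf)+\tilde TT(f-\tilde f)+T(\tilde T\tilde f-\tilde g).$$

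For $|x-x^\circ|\le B$, the bound (S2.1) and $\zeta\ge\varepsilon$ give

$$|\tilde Tg(x)-T\tilde g(x)|\le CH\zeta^3+H^2\varepsilon\le C(\zeta^2+\varepsilon^{1-\kappa/2}).\tag{S2.2}$$

Write $g(x)=G(e_k\cdot x)$. The first two derivatives of $G$ are bounded. Also $G'\ge c>0$ on $[-1,1]$, because $Q(|a|\le2B^2)\ge1/(2B)$.

The translations in $\tilde T$ are orthogonal to $\tilde e_k$, so their components along $e_k$ are at most $R_1\eta$ in size. Thus $\tilde Tg(x)=G_*(e_k\cdot x)$ for a function $G_*$ with

$$|G_*-G|+|G_*'-G'|\le CH\eta\le C\zeta^{3/4}.\tag{S2.3}$$

Similarly $|T\tilde g-\tilde g|\le CH\eta$. If $\eta_0$ is small, then $G_*'\ge c/2$ on $[-1,1]$.

If $\eta>0$, choose a unit vector $w$ orthogonal to $\tilde e_k$ with $e_k\cdot w\ge\eta/2$. Between $x^\circ$ and $x^\circ+w$ the function $T\tilde g$ does not change, whereas $\tilde Tg$ increases by at least $c\eta/4$. By (S2.2),

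$$\zeta\le C(\zeta^2+\varepsilon^{1-\kappa/2}),$$

and this also holds when $\eta=0$. For small $\eta_0$ it follows that $\zeta\le C\varepsilon^{1-\kappa/2}$, and so $H\eta\le C\varepsilon^{1-\kappa}$.

Now (S2.2), (S2.3) and the bound on $T\tilde g-\tilde g$ give $|g-\tilde g|\le C\varepsilon^{1-\kappa}$ for $|x-x^\circ|\le B$. Translation by $x^\circ$ leaves $g$ unchanged. It changes $\tilde g$ by at most $C|\tilde e_k\cdot x^\circ|\le CM\eta$. The lemma follows. ∎

**Proof of Theorem 3**

Let $r\ge1$ bound the depth, put $k=r+1$, and let $K$ be a cube on which $q$ is bounded away from zero. Let $\mathcal F_t$ be generated by $Y_{\le t}$ and $X_{<t}$. Bars denote averages over $2r<t\le n-k$.

We use the following consequence of Azuma's inequality, applied on residue classes modulo a fixed integer $b$. For bounded $\mathcal F_{t+b}$-measurable variables $N_t$, the average of $N_t-E(N_t\mid\mathcal F_t)$ is $O(n^{-1/2}\log n)$, except with probability smaller than every power of $1/n$. All estimates below hold outside polynomially many such events, uniformly over the class.

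*Representation.* Fix a driven context $u$ and symbols $y_1,\dots,y_k$ such that $(y_r,\dots,y_1)$ begins with $u$ and $y_k=1$. For $v\in\{0,1\}^r$ put

$$I_t=\mathbf 1\{X_{t-r},\dots,X_{t-1}\in K\},\qquad V_t=I_t\mathbf 1\{(Y_t,\dots,Y_{t-r+1})=v\},$$

$$U_t=V_t\mathbf 1\{Y_{t+j}=y_j,\ 1\le j\le k\},\qquad \xi_t=(X_t,\dots,X_{t+r}).$$

Then $\xi_t$ is independent of $\mathcal F_t$, and

$$E(U_t\mid\mathcal F_t,\xi_t=x)=f_t(x):=\pi_vV_t\prod_{j\in J}\sigma(a_{t,j}+L_j\cdot x).$$

Here $\pi_v\ge c$ is the product of the inert transition probabilities along the path. The set $J$ and the vectors $L_j$ do not depend on $t$. With $u_j$ the context at step $j$, we have $|a_{t,j}|\le|A_{t+j}^{u_j}|+C$ whenever $V_t=1$, and $a_{t,k}=A^u_{t+k}$.

Thus $f=\overline{f_t}$ has the form in Definition 3, with

$$\int|a|\,dQ\le C,\qquad Q(\max_j|a_j|>M)\le Ce^{-cM^2}.$$

For bounded intercepts this tail is zero once $M$ exceeds a constant.

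For at least half of the times $t$, all intercepts at times in $(t-r,t]$ are bounded by a constant. For those $t$, requiring $X_{t-2r},\dots,X_{t-1}\in K$ shows that $P(V_t=1\mid\mathcal F_{t-2r})\ge c$. Hence the mass of $Q$ is bounded below.

It follows that restricting $Q$ to $[-M,M]^J$, for $M$ large, gives a mixture $f^M\in\mathcal K(B',M)$ with a fixed $B'\ge B$. It also follows that every context is visited at least $cn$ times. Transition frequencies therefore estimate the inert probabilities, and hence $\pi_v$, within $O(n^{-1/2}\log n)$.

*A pilot estimate.* Take $\kappa>0$ with $(dk+2)\kappa\le1/4$. Let $\mathcal C\subset\mathbb R^{dk}$ be a cube with side between $c$ and $\log n$, on which the density of $\xi_t$ is at least $n^{-\kappa}$. Divide it into cells with side between $n^{-\kappa}$ and $2n^{-\kappa}$.

For each cell, let $\mathbf b(x)$ be the vector of monomials of degree at most $\lceil1/\kappa\rceil$ in coordinates rescaled to the unit cube, set to zero outside the cell. Regress $U_t$ on $\mathbf b(\xi_t)$ by least squares.

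Let $P_\xi$ be the law of $\xi_t$. The matrix $\int\mathbf b\mathbf b^\top dP_\xi$ has least eigenvalue at least $cn^{-(dk+1)\kappa}$. Simultaneously for all cells,

$$\overline{\mathbf b\mathbf b^\top}-\int\mathbf b\mathbf b^\top dP_\xi=O(n^{-1/2}\log n),\qquad\overline{U\mathbf b}-\int f\,\mathbf b\,dP_\xi=O(n^{-1/2}\log n).$$

The derivatives of $f$ of each order are bounded by constants. So on each cell $f$ is within $O(1/n)$ of a linear combination of the entries of $\mathbf b$ with bounded coefficients. The normal equations now show that the fitted function $\check f$ satisfies

$$\sup_{\mathcal C}|\check f-f|\le Cn^{-1/2+(dk+2)\kappa}.$$

Let $\hat f\in\mathcal K(B',M)$ minimize the uniform distance to $\check f$ on $\mathcal C$. Then

$$\sup_{\mathcal C}|\hat f-f^M|\le Cn^{-1/2+(dk+2)\kappa}+2Q(\max_j|a_j|>M).\tag{S2.4}$$

*The four cases.* In the first three, take $\mathcal C=[-CM,CM]^{dk}$ with $C$ from Lemma 2.

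1. For bounded intercepts and $q$ bounded away from zero on compact sets, take $M$ to be a large constant. The last term of (S2.4) vanishes.
2. For sub-Gaussian intercepts and $q\ge e^{-B(1+|x|)}$, take $M=C_1\sqrt{\log n}$ with $C_1$ large. The last term is $O(1/n)$, and the density on $\mathcal C$ is at least $n^{-o(1)}$.
3. For sub-Gaussian intercepts and $q\ge e^{-B(1+|x|^2)}$, take $M=c_1\sqrt{\log n}$, with $c_1$ so small that the density on $\mathcal C$ is at least $n^{-\kappa}$. The right side of (S2.4) is bounded by a negative power of $n$.
4. For bounded intercepts and $q$ bounded away from zero only on $K$, take $M$ constant and $\mathcal C=K^k$. In each coordinate, with the others real, $\hat f-f^M$ is holomorphic and bounded by 2 on a fixed strip. By the two-constants theorem, a bound $\varepsilon\le1$ on a fixed interval implies a bound $2\varepsilon^\omega$ on any larger fixed interval, for some $\omega>0$. Applying this to each coordinate in turn bounds $|\hat f-f^M|$ on $[-CM,CM]^{dk}$ by a negative power of $n$.

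By Lemma 2, $\hat f$ yields estimates of the direction of $L_k$, which is that of $\beta^u$, and of the final margin of $f^M$. This margin differs from the final margin $g_v$ of $f$ by at most the tail mass of $Q$. The errors are $O(n^{-1/2+(dk+3)\kappa})$ in cases 1 and 2, and a negative power of $n$ in cases 3 and 4.

*Summation.* With $z=(x_k,\dots,x_1)$,

$$\sum_v\frac{g_v(x)}{\pi_v}=\overline{I_t\,\sigma(A^u_{t+k}+\beta^u\cdot z)}=\overline{I_t}\;p_n^u(z)+O(n^{-1/2}\log n).$$

The second equality holds because the $I_t$ are $r$-dependent with a common positive mean. A grid of mesh $1/n$ makes it uniform over $|z|\le B$. Substitute the estimates of $g_v$ and $\pi_v$, and divide by $\overline{I_t}$. Since $\kappa$ can be taken arbitrarily small, both parts follow. ∎

## S3. Proofs of Theorems 4 and 5

**Proof of Theorem 4**

a) The sequence $\lambda^u$ is linear in $(\beta^u,\gamma^u)$. So the Gram determinant of each family in G1 is a polynomial in the coefficients. It is nonzero when $\gamma=0$ and all $\beta_1^u\ne0$, by triangularity. There are countably many families, so G1 holds almost everywhere. Condition G2 holds almost everywhere because $E\bar p^u(X)$ is strictly increasing in $\alpha^u$.

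b) Let $r\ge1$ bound both depths, and let $\mathcal E=\{Y_0=\dots=Y_{-r+1}=0\}$.

*The effect of conditioning on $\mathcal E$.* Apply (S1.1) with $\bar A$ in place of $A$, and put $\Phi=\limsup_N\Phi_N$. Since $\log\sigma$ is 1-Lipschitz,

$$\Phi(x,a)\le\Phi(x,a')\exp\Big(\sum_{t\le0}\max_w|a_t^w-a_t'^w|\Big).\tag{S3.1}$$

For almost every $x$, the law $P_x$ of $\bar A$ given $\mathcal E$ and $X=x$ is its unconditional law reweighted by $\Phi(x,\cdot)$.

Let $G$ be the standardized version of a nonconstant coordinate $\bar A_j^u$. Write $\bar A=A^\perp+G\mathbf c$, where $\mathbf c_t^w=\mathrm{Cov}(\bar A_t^w,G)$ and $A^\perp$ is independent of $G$. The number $b_j=\sum_{t\le0}\max_w|\mathbf c_t^w|$ is finite and tends to zero as $j\to\infty$.

By (S3.1), the logarithm of $s\mapsto E\,\Phi(x,A^\perp+s\mathbf c)$ is $b_j$-Lipschitz. So the density of $G$ under $P_x$, relative to the standard normal law, lies between

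$$\frac{e^{-b_j|s|}}{Ee^{b_j|G|}}\qquad\text{and}\qquad\frac{e^{b_j|s|}}{Ee^{-b_j|G|}}.$$

Consequently the laws of $\bar A_j^u$ under $P_x$ are tight uniformly in $x$. Their total variation distance from the unconditional law is at most a number $b'_j$ that does not depend on $x$ and tends to zero.

*Recovering the directions.* For $y=(y_1,\dots,y_k)$, with $u_j$ and $s_j$ as in the proof of Theorem 1, put

$$R_y(x)=P(Y_j=y_j,\ 1\le j\le k\mid\mathcal E,X=x)=E_x\prod_{j=1}^k\sigma\big(s_j\{\bar A_j^{u_j}+\ell_j^{u_j}(x)\}\big).$$

The spectral density of $X$ is bounded above and away from zero. By the Cameron–Martin theorem, $X+v$ and $X$ have equivalent laws for every finitely supported sequence $v$. Hence, for each such $v$, almost surely $R_y(X+mv)=\tilde R_y(X+mv)$ for all integers $m$.

Let $J$ be the set of steps with $h_{u_j}\ge1$, and put $L_j=s_j\ell_j^{u_j}$. By uniform tightness, as $m\to\infty$ the probability $R_y(X+mv)$ has a positive limit if $L_j(v)>0$ for all $j\in J$. It tends to zero if some $L_j(v)<0$.

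Thus positivity of all the $L_j(v)$ implies nonnegativity of all the $\tilde L_j(v)$, and the same holds with the models exchanged. By G1 and Farkas' lemma, the two families generate the same cone and span the same extreme rays. Applying this to each initial segment of $y$ shows that $J=\tilde J$ and that each $\tilde L_j$ is a positive multiple of $L_j$.

*Recovering the tree.* Let $u\in\tau$ and $\tilde u\in\tilde\tau$ be comparable. For large $k$, choose $y$ so that $y_k=1$ and $(y_{k-1},\dots,y_1)$ begins with both. By G1 there is a finitely supported $v$ with $L_k(v)=0$ and $L_j(v)>0$ for $j\in J\setminus\{k\}$. It has the same properties in the second model. As $m\to\infty$,

$$\frac{R_y(X+mv)}{R_{(y_1,\dots,y_{k-1})}(X+mv)}=E_{X+mv}\,\sigma\big(\bar A_k^u+\ell_k^u(X)\big)+o(1).$$

The expectation on the right is within $b_k'$ of $E[\sigma(\bar A_k^u+\ell_k^u(X))\mid X]$. The left side is common to both models. By stationarity,

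$$|\bar p^u(X)-\tilde{\bar p}^{\tilde u}(X)|\le b'_k+\tilde b'_k\quad\text{a.s.}$$

Letting $k\to\infty$ shows that comparable contexts have equal kernels. If the trees differed, the last paragraph of the proof of Theorem 1 would produce siblings that violate G2. ∎

**Proof of Theorem 5**

Condition on the parity. Consider one pair of times, with covariates $(x_1,x_2)$, and condition on the preceding symbol. If that symbol is 0, the pair of responses has the same law in both models. If it is 1, only the outcomes whose first response is 1 are affected. Their two probabilities differ between the models by

$$\pm\tfrac{\epsilon}{2}R(x_1)D(x_2),\qquad R(x)=\int\sigma(x+a)\,d\nu(a).\tag{S3.2}$$

For $M\ge0$ and $m\ge1$, take the nodes $a_j=-M-j/m$, $0\le j\le m$. Let $\Pi$ be a polynomial of degree at most $m$ with $\Pi(0)=1$. Partial fractions in the variable $e^{-x}$ give a signed measure $\nu$ on these nodes with

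$$R(x)=\Pi(e^{-x})\prod_{j=0}^m\sigma(x+a_j).$$

Letting $x\to\infty$ shows that $\nu(\mathbb R)=1$.

a) If $\mu$ is supported on $\{b_1,\dots,b_m\}$, take $M=0$ and $\Pi(s)=\prod_i(1-se^{b_i})$. Then (S3.2) vanishes on the support. Given $X$ and the parity, the pairs of responses are independent and have the same laws in both models.

For the remaining parts take $\Pi=1$ and $m\ge2$. The weights are

$$\nu(\{a_j\})=\prod_{i\ne j}(1-e^{a_j-a_i})^{-1}.$$

Since $|1-e^s|\ge|s|/2$ for $|s|\le1$,

$$\|\nu\|\le\sum_{j=0}^m\frac{(2m)^m}{j!(m-j)!}\le(4e)^m\le\tfrac12e^{3m}.$$

So every $\epsilon\le e^{-3m}$ is allowed.

In Model I each of the two affected outcomes has probability at least $\sigma(x_1)D(x_2)/4$. By (S3.2), the chi-square divergence of Model II from Model I for one pair is at most

$$2\epsilon^2R(x_1)^2/\sigma(x_1)\le2\epsilon^2\sigma(x_1-M)^{2m}.$$

For $n\ge3$, at most $n$ pairs cover the times $1,\dots,n+1$. The symbol preceding them is independent of their covariates, and by (S3.2) its two laws are within $\epsilon$ in total variation. The chain rule for relative entropy and Pinsker's inequality bound the total variation distance between the samples by

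$$\epsilon+\epsilon\sqrt{n\,\omega},\qquad\omega=E\,\sigma(X_0-M)^{2m}.\tag{S3.3}$$

b) Take $M=0$, so that the intercepts are bounded by 1. By dominated convergence, $\omega\to0$ as $m\to\infty$. Put $\epsilon_n=n^{-1/2}\omega^{-1/4}$, and let $m\to\infty$ so slowly that $\epsilon_n\le e^{-3m}$. Then $\sqrt n\,\epsilon_n\to\infty$, and (S3.3) tends to zero.

c) If $\mu$ has bounded support and $M=0$, then $\omega\le e^{-2cm}$ for some $c>0$. Take $m=\lceil(\log n)/(6+c)\rceil$ and $\epsilon_n=e^{-3m}$. Then $\epsilon_n$ has order $n^{-3/(6+c)}$. The bound (S3.3) tends to zero because $(3+c)/(6+c)>1/2$.

If $\mu$ is standard normal, take $M=m=\lceil(0.48\log n)^{1/2}\rceil$ and $\epsilon_n=e^{-m^2}=n^{-0.48+o(1)}$. For large $m$,

$$E e^{G^2/2}\le1+e^{-m^2+3m+(m+1)^2/2}\le2,$$

and the signs $S,S'$ satisfy the same bound. Moreover,

$$\omega\le P(X_0>m/2)+e^{-m^2}\le2e^{-m^2/8}.$$

Therefore $\epsilon_n\sqrt{n\omega}\le\sqrt2\,n^{-0.01}$, and (S3.3) again tends to zero. ∎
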